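# A Johnson–Lindenstrauss Lemma for Adaptive Adversaries with Polylogarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dimension reduction when points arrive one at a time, each must be embedded irrevocably, and an adversary chooses the next point after seeing all earlier embeddings. We give a deterministic method that preserves all distances among $n$ such points within a factor $1\pm\varepsilon$ in $(\varepsilon^{-1}\log n)^{O(1/\sqrt\varepsilon)}\log^2\Phi$ dimensions, where $\Phi$ is the aspect ratio. For fixed $\varepsilon$ and quasi-polynomial $\Phi$, the dimension is polylogarithmic in $n$, even if the adversary knows the whole method and has unlimited computation. The main tool is an extension lemma that charges almost all of its error to a low-dimensional component. We make no claim about running time.

## Introduction

Random projections are a standard way to compress features for retrieval, clustering and classification. They preserve the distances among $n$ points in $O(\varepsilon^{-2}\log n)$ dimensions (Johnson and Lindenstrauss 1984), provided that the points are independent of the projection. This assumption fails when embeddings are released and influence later inputs. An adversary can then learn the projection and submit a vector in its kernel.

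Existing defenses protect a data set that is known in advance, or return estimates of distances in place of vectors. They do not give vectors that preserve the distances *between adaptively chosen points*. No fixed map can do so in low dimension: $\mathbb R^D$ contains $2^{\Omega(D)}$ points with all distances in $[1,2]$, and preserving them takes $\Omega(D)$ dimensions. A robust encoder must therefore change over time while remaining consistent with every vector it has released. Gram–Schmidt orthogonalization does this in $n-1$ dimensions. We know of no published method with distortion near one and substantially smaller dimension.

We show that polylogarithmic dimension suffices when the aspect ratio is at most $2^{\operatorname{polylog} n}$. Specifically, we pass each input through a binary tree of nonlinear encoders and decoders, indexed by intervals of time. When an interval ends, its contribution to every future embedding is confined to a low-dimensional set. A second map rewrites each embedding using only a few intervals. The resulting sparse codes can be projected safely, however they were chosen.

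The main difficulty is that errors accumulate over the $\log n$ levels of the tree. We resolve it with an extension lemma whose error is essentially proportional to the energy that *leaves* the recursion. Energy leaves only once, so these errors have a bounded sum.

## Related Work

**Dimension Reduction and Adaptive Attacks.** The Johnson–Lindenstrauss (JL) bound is tight over almost the whole range of $\varepsilon$ (Larsen and Nelson 2017). It can be attained deterministically when all points are given in advance (Engebretsen, Indyk, and O'Donnell 2002). Hardt and Woodruff (2013) break linear sketches with polynomially many adaptive queries. Cherapanamjeri and Nelson (2020) estimate distances from adaptive queries to a fixed data set. Terminal embeddings (Elkin, Filtser, and Neiman 2017; Mahabadi et al. 2018; Narayanan and Nelson 2019) preserve such distances with vectors, but do not control the distance between two queries.

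**Online Embeddings and Outer Extensions.** Online embeddings are studied by Indyk et al. (2010), Newman and Rabinovich (2020), and Bhore, Filtser, and Tóth (2024). Their bounds for general and doubling metrics have distortion growing with $n$ or $\Phi$. The closest techniques to ours are those of Mahabadi et al. (2018), who extend a map by adding coordinates that vanish on the data. They extend distortion $D$ to the whole space with distortion $3D$, and distortion $1+\zeta$ to one more point with distortion $1+O(\sqrt\zeta)$. Iterating either bound for $n$ steps destroys the guarantee. We borrow their idea of alternating extension with JL maps, and their use of slow spirals.

Our extension lemma also uses two classical ideas. One is analytic continuation of effective conductivities (Bergman 1978; Golden and Papanicolaou 1983). The other is the fixed-point argument for market equilibrium (Gale 1955; Nikaido 1956).

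## Methodology

We first state the problem and the main theorem. We then give the extension lemma and the two stages of the encoder. Throughout, $H=\ell_2$ and logarithms have base 2. For a map $g$ and points $z,z'$, we write $\Delta g=g(z)-g(z')$ and $\Delta z=z-z'$. Appendix A collects the notation and the cited results.

### Problem Formulation

A stream $x_1,\dots,x_n\in H$ is *$\Phi$-bounded* if every nonzero distance between its points lies in $[1,\Phi]$. The encoder knows $n$, $\Phi$ and $\varepsilon$. If it knows only that the largest distance is at most $\Phi$ times the smallest nonzero one, it can rescale using the first nonzero distance and replace $\Phi$ by $\Phi^2$.

**Definition 1.** (Robust online embedding) An $\varepsilon$-robust online embedding into $\mathbb R^m$ is a deterministic rule that outputs $y_t\in\mathbb R^m$ as a function of $x_1,\dots,x_t$, such that for every $\Phi$-bounded stream and all $t,t'$,
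$$(1-\varepsilon)\|x_t-x_{t'}\|\le\|y_t-y_{t'}\|\le(1+\varepsilon)\|x_t-x_{t'}\|.$$

The guarantee covers every stream, so it covers every adaptive white-box attack.

### Theoretical Foundation for Online Embedding

**Theorem 1.** There is an absolute constant $C$ such that for all $n\ge4$, $\Phi\ge2$ and $0<\varepsilon\le1/2$, an $\varepsilon$-robust online embedding exists with
$$m\le\Big(\frac{\log n}{\varepsilon}\Big)^{C/\sqrt\varepsilon}\log^2\Phi .$$
(See Appendix B)

The construction rests on the following lemma. It extends a near-isometry to the whole space and controls where the error occurs.

**Lemma 1.** There is an absolute constant $C_1$ with the following property. Let $0<\eta\le\delta\le1/4$ and $\zeta=\eta^{C_1/\sqrt\delta}$. Let $X$ be a nonempty finite subset of a separable Hilbert space $H_0$, and let $F$ be a finite-dimensional Euclidean space. Suppose $f:X\to F$ satisfies $\big|\|\Delta f\|^2-\|\Delta z\|^2\big|\le\zeta\|\Delta z\|^2$ on $X$. Then there are maps $u,c:H_0\to F$ and $h:H_0\to H$ such that $(u,c,h)=(f,0,0)$ on $X$ and, for all $z,z'\in H_0$,
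$$\Big|\|\Delta u\|^2+\|\Delta c\|^2+\|\Delta h\|^2-\|\Delta z\|^2\Big|\le\delta\|\Delta c\|^2+\eta\|\Delta z\|^2. \tag{1}$$
(See Appendix B)

We apply Lemma 1 to a JL map and then to its inverse. This splits any input into a reconstruction $g$, a correction $c$ and a residual $h$. The first two pass through a low-dimensional bottleneck.

**Lemma 2.** Let $0<\eta\le\delta\le1/4$, and let $X\subset H$ contain $0$ and have at most $n+1$ points. There are maps $g,c,h:H\to H$, called a *split* for $X$, such that:

1. $(g,c,h)(x)=(x,0,0)$ for $x\in X$.
2. Inequality (1) holds with $g$ in place of $u$.
3. $(g,c)=\mathrm{dec}\circ\mathrm{enc}$ for 2-Lipschitz maps $\mathrm{enc}:H\to\mathbb R^k$ and $\mathrm{dec}:\mathbb R^k\to H\oplus H$, with $\mathrm{enc}(0)=0$.

Here $k$ depends only on $n,\delta,\eta$, and $k\le\eta^{-C_2/\sqrt\delta}\log n$ for an absolute constant $C_2$. (See Appendix B)

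**Why the Error Has Two Terms.** We will recurse on $g$ and $h$, but never on $c$. The first error term in (1) then sums to $O(\delta)$ over the whole tree. The second is paid at every level, so we need $\eta\approx\delta/\log n$. For fixed $\delta$, this costs only a polynomial in $1/\eta$. An extension lemma with a single uniform error $\eta$ would need $\zeta=\exp(-\Omega(1/\sqrt\eta))$, by Theorem 1.3 of Mahabadi et al. (2018). The JL dimension at that accuracy is not polylogarithmic.

### Causal Encoding with a Tree of Splits

Choose $N=2^d$ with $n<N\le2n$, and set
$$\delta=\varepsilon/1000,\qquad \eta=\delta/d,\qquad \rho=\delta/N.$$
Translate the stream so that $x_1=0$, and pad it with zeros to length $N$. Fix in advance one split for each admissible set $X$. For a dyadic interval $I\subseteq[N]$ with $|I|>1$, let $I_0$ and $I_1$ be its earlier and later halves.

Each interval $I$ receives a stream $(x_t^I)_{t\in I}$, starting with $x_t^{[N]}=x_t$. Let $(g_I,c_I,h_I)$ be the split for $\{0\}\cup\{x_t^I:t\in I_0\}$, and put
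$$x_t^{I_0}=x_t^I\quad(t\in I_0),\qquad x_t^{I_1}=h_I(x_t^I)\quad(t\in I_1).$$

We next define maps $W_I:H\to\bigoplus_{t\in I}(H\oplus H)$, whose values have one *block* for each time in $I$. Put $W_{\{t\}}(z)=(z,0)$ and
$$W_I(z)=\Big(W_{I_0}(g_I(z))+[c_I(z)],\ \ W_{I_1}(h_I(z))\Big). \tag{2}$$
Here $[v]$ places $v$ in the second half of block $\max I_0$. By induction, each of these maps leaves the second half of its own last block empty. The three terms in (2) are therefore orthogonal. Let $W=W_{[N]}$.

**Proposition 1.** For every stream, $W(0)=0$ and the following hold.

1. $\big|\|\Delta W\|^2-\|\Delta z\|^2\big|\le3\delta\|\Delta z\|^2$ on $H$.
2. $W(x_t)$ is determined by $x_1,\dots,x_t$ and vanishes on all blocks after $t$.
3. For every dyadic $J$ with $\max J<N$, there is a *codebook* $\mathcal C_J$ of at most $(1+32\Phi/\rho)^k$ vectors, determined by $x_1,\dots,x_{\max J}$. For every $\|z\|\le\Phi$, the restriction $W(z)_J$ is within distance $\rho$ of $\mathcal C_J$.

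(See Appendix B)

Part 3 limits the adversary. Once an interval ends, its codebook covers every input that may arrive later.

### Sparse Coding and Projection

The vector $W(x_t)$ may have many nonzero blocks. We group the blocks of an interval together when their norm is small compared with that of the later blocks. The grouping is gradual, so that it nearly preserves distances. Define
$$\theta(r)=\min\Big\{\frac\pi2,\ \frac{(r^{-\sqrt\delta}-1)_+}{\sqrt d}\Big\},\qquad a=\Big(1+\frac{\pi\sqrt d}2\Big)^{-1/\sqrt\delta}.$$
Thus $\theta=\pi/2$ on $[0,a]$ and $\theta=0$ on $[1,\infty]$.

For a vector $w$ with $N$ blocks, let $w_{>J}$ be its restriction to the blocks after $J$. Set $\theta_J=\pi/2$ for singletons, and $\theta_J=\theta(\|w_J\|/\|w_{>J}\|)$ otherwise. The ratio is $0$ if $w_J=0$, and is $\infty$ if $w_J\ne0$ and $w_{>J}=0$. With $I$ and $J$ ranging over dyadic intervals, put
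$$p_J=\sin\theta_J\prod_{I\supsetneq J}\cos\theta_I,\qquad S(w)=(p_Jw_J)_J.$$
We call $J$ *active* for $w$ if $p_Jw_J\neq0$.

**Proposition 2.** The map $S$ has the following properties.

1. $\big|\|S(w)-S(w')\|^2-\|w-w'\|^2\big|\le340\delta\|w-w'\|^2$ for all $w,w'$.
2. If $w$ vanishes after block $t$, every active $J$ has $\max J\le t$.
3. If $\|w\|\le2\Phi$ and every nonzero block has norm at least $\rho$, the number of active intervals is at most $K=\lceil 2d(1+2a^{-2}\log(2\Phi/\rho))\rceil$.

(See Appendix B)

It remains to project the sparse codes. Before the stream starts, fix vectors $\xi_J\in\mathbb R^{m_1}$, with $m_1=O(\delta^{-2}Kd)$, such that
$$\Big\|\sum_J b_J\xi_J\Big\|^2=(1\pm\delta)\sum_Jb_J^2\quad\text{for all $2K$-sparse real vectors } b. \tag{3}$$
At time $\max J$, fix a linear map $\Pi_J$ into $\mathbb R^{m_2}$ that preserves squared norms within $1\pm\delta$ on the span of any two vectors of $\mathcal C_J$. We can take $m_2=O(\delta^{-2}k\log(\Phi/\rho))$. Both choices are justified in Appendix A.

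**Algorithm 1: Embedding of $x_t$**

1. Fix $\mathcal C_J$ and $\Pi_J$ for every dyadic $J$ ending at $t$.
2. Compute $w=W(x_t)$. Obtain $\tilde w$ by setting all blocks of norm below $\rho$ to zero.
3. For each $J$ active for $\tilde w$, let $v_J$ be $p_J(\tilde w)$ times the vector of $\mathcal C_J$ nearest to $w_J$, with ties broken in a fixed order. For all other $J$, let $v_J=0$.
4. Output $y_t=\sum_{J\text{ active}}\xi_J\otimes\Pi_Jv_J\in\mathbb R^{m_1m_2}$.

**Remark 1.** Arbitrary streams in the unit ball can be embedded with error at most $\varepsilon\|x_t-x_{t'}\|+\beta$, for any $0<\beta\le1$. Replace each input by an earlier retained point within distance $\beta/3$ if one exists, and otherwise retain it. After rescaling, Theorem 1 applies with $\Phi=6/\beta$. In particular, for fixed $\varepsilon$, additive error $1/\operatorname{poly}(n)$ needs no separation assumption and only polylogarithmic dimension.

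## Conclusion

Adaptively chosen points admit a deterministic online embedding with distortion near one and dimension polylogarithmic in $n\Phi$. For fixed $\varepsilon$ and polynomial $\Phi$, this is within a polynomial of the offline optimum $\Theta(\log n)$. Three questions remain. We do not know whether the dependence on $\Phi$ can be removed, or whether the exponent can be made independent of $\varepsilon$. Our splits come from a fixed-point theorem, and we do not give an efficient implementation.

# Appendix

## Section A: Notations and Cited Results

Dyadic intervals are obtained by repeatedly halving $[N]=\{1,\dots,N\}$. There are $2N-1$ of them, and each index lies in $d$ that are not singletons. We write $x_+=\max(x,0)$, and $x=(1\pm\delta)y$ for $|x-y|\le\delta y$. Finite direct sums of separable Hilbert spaces are identified with subspaces of $H$ when needed.

Besides Brouwer's fixed-point theorem, we use four published results.

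**(A1) JL lemma** (Johnson and Lindenstrauss 1984). For $M\ge2$ vectors and $0<\delta<1$, some linear map into $O(\delta^{-2}\log M)$ dimensions preserves their squared norms within $1\pm\delta$.

To preserve a plane with orthonormal basis $e,e'$, it suffices by polarization to preserve $e,e',e\pm e'$ with accuracy $\delta/2$. This gives the maps $\Pi_J$.

**(A2) Restricted isometries** (Foucart and Rauhut 2013, Chapter 9). There is a matrix with $M$ columns and $O(\delta^{-2}K\log M)$ rows that preserves the squared norms of all $2K$-sparse vectors within $1\pm\delta$. This gives (3).

**(A3) Two-constants theorem** (Ransford 1995, Section 4.3). There is an absolute $\kappa>0$ with the following property. Let $D$ be holomorphic near $\{3/2\le|s|\le4\}$, with $|D|\le B$ on this annulus and $|D|\le B\zeta$ on $[2,3]$, where $0<\zeta\le1$. Then $|D|\le B\zeta^\kappa$ on $|s|=2$.

Here $\kappa$ is the minimum, on that circle, of the harmonic measure of $[2,3]$ in the slit annulus, extended by $1$ on the slit.

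**(A4) Weighted Hardy inequality** (Copson 1927). For $\lambda_i>0$ and $b_i\ge0$,
$$\sum_i\lambda_i\bigg(\frac{\sum_{j\le i}\lambda_jb_j}{\sum_{j\le i}\lambda_j}\bigg)^2\le4\sum_i\lambda_ib_i^2 .$$

## Section B: Proofs

### B.1 Proof of Lemma 1

We first work on a finite set $Z$ with $X\subsetneq Z\subset H_0$. For each weighting of the constraints (1), we construct maps that satisfy their weighted average. The construction is continuous in the weights, and a fixed point then satisfies every constraint. Put $\sigma=\eta/8$.

**Step 1: Quadratic forms.** For a pair $e=\{z,z'\}$ of distinct points of $Z$ and a map $G$ into a Hilbert space, let $q_e(G)=\|\Delta G\|^2/\|\Delta z\|^2$. Fix a strictly positive probability vector $\omega=(\omega_e^+,\omega_e^-)_e$, and define
$$L(G)=\sum_e(\omega_e^++\omega_e^-)q_e(G),\qquad Q(G)=\sum_e(\omega_e^+-\omega_e^-)q_e(G).$$
Then $|Q|\le L$ and $L(\mathrm{id})=1$. We use the same letters for the associated bilinear forms.

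Let $V$ be the space of real functions on $Z$ that vanish on $X$. The form $L$ is an inner product on $V$. Choose an $L$-orthonormal basis $(v_j)$ that diagonalizes $Q$, with eigenvalues $\lambda_j\in[-1,1]$.

For a map $\psi$ on $X$, let $\bar\psi$ be its extension to $Z$ that minimizes $L$. Thus $L(\bar\psi,v)=0$ for all $v\in V$. Define vectors and a positive measure by
$$b_j(\psi)=Q(\bar\psi,v_j),\qquad \int\varphi\,d\nu_\psi=\sum_j\varphi(\lambda_j)\|b_j(\psi)\|^2 .$$
Cauchy–Schwarz in each coordinate shows that $\nu_\psi$ has mass at most $L(\bar\psi)$. Every extension of $\psi$ has the form $G=\bar\psi+\sum_jv_ja_j$ with vectors $a_j$, and
$$(Q+sL)(G)=Q(\bar\psi)+sL(\bar\psi)+\sum_j\Big(2\langle b_j(\psi),a_j\rangle+(\lambda_j+s)\|a_j\|^2\Big). \tag{4}$$
For $s>-\min_j\lambda_j$, the minimum of (4) over all extensions is
$$E_\psi(s)=Q(\bar\psi)+sL(\bar\psi)-\int\frac{d\nu_\psi(\lambda)}{\lambda+s}. \tag{5}$$

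**Step 2: Comparing $f$ with the identity.** Let $\iota=\mathrm{id}|_X$. For $s\in[2,3]$, the form $Q+sL$ gives positive weight to every pair. Eliminate the points of $Z\setminus X$ one at a time, using
$$\min_y\sum_i\gamma_i\|y-y_i\|^2=\frac{\sum_{i<j}\gamma_i\gamma_j\|y_i-y_j\|^2}{\sum_i\gamma_i}\qquad(\gamma_i>0).$$
This expresses $E_\psi(s)$ as a nonnegative combination of the numbers $\|\psi(x)-\psi(x')\|^2$ for $x,x'\in X$. The coefficients do not depend on $\psi$. Hence
$$|E_f(s)-E_\iota(s)|\le\zeta E_\iota(s)\le\zeta\,(Q+sL)(\mathrm{id})\le4\zeta .$$
The same elimination for $L$ gives $L(\bar f)\le(1+\zeta)L(\bar\iota)\le2$, since $L(\bar\iota)\le1$.

By (5), $D=E_f-E_\iota$ extends holomorphically to $|s|>1$. On $3/2\le|s|\le4$ we have $|E_\psi|\le7L(\bar\psi)$, so $|D|\le21$. Result (A3) gives $|D|\le21\zeta^\kappa$ on $|s|=2$. Integrating $D(s)/s$ and $D(s)P(-s)$ around this circle yields, for every polynomial $P$,
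$$|Q(\bar f)-Q(\bar\iota)|\le21\zeta^\kappa,\qquad \Big|\int P\,d(\nu_f-\nu_\iota)\Big|\le42\zeta^\kappa\max_{|s|=2}|P(s)|. \tag{6}$$

**Step 3: A polynomial majorant.** Let $T_r$ be the Chebyshev polynomial of degree $r=\lceil\delta^{-1/2}\log(4/\sigma)\rceil$, and put
$$T(\lambda)=T_r\Big(\frac{1+\delta/2-2\lambda}{1-\delta/2}\Big).$$
Then $|T|\le1$ on $[\delta/2,1]$, and
$$T(-\sigma)\ge T_r(1+\delta)\ge\tfrac12(1+\sqrt{2\delta})^r\ge\tfrac12\,2^{r\sqrt\delta}\ge2/\sigma .$$
Define
$$P(\lambda)=\frac{1+(1+2\lambda/\sigma)\,T(\lambda)^2/T(-\sigma)^2}{\lambda+\sigma}.$$
The numerator vanishes at $-\sigma$, so $P$ is a polynomial. The formula gives
$$P(\lambda)\ge\frac1{\lambda+\sigma}\ \text{ for }\lambda\ge-\frac\sigma2,\qquad P(\lambda)\le\frac1\lambda+\sigma\ \text{ for }\frac\delta2\le\lambda\le1. \tag{7}$$

On $|\lambda|=2$, the argument of $T_r$ has modulus at most $6$. The Chebyshev recurrence then gives $|T|\le13^r$. Thus $|P|\le M:=169^r$ on this circle, and hence inside it. Since $M\le\eta^{-O(1/\sqrt\delta)}$, a sufficiently large absolute $C_1$ ensures
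$$63M\zeta^\kappa\le\sigma. \tag{8}$$

**Step 4: Satisfying the weighted average.** Let $\alpha(\lambda)=1/\max(\lambda,\delta/2)$ and $\beta(\lambda)=(2/\delta)\sqrt{M(\delta-\lambda)_+}$. Set
$$u=\bar f-\sum_j\alpha(\lambda_j)v_jb_j(f),\qquad c=\sum_j\beta(\lambda_j)v_jb_j(f),\qquad h=\Big(\frac4\sigma\sqrt{(-\lambda_j)_+}\;v_j\Big)_j .$$
These maps equal $(f,0,0)$ on $X$, and $u,c$ take values in $F$. By (4),
$$Q(u)+Q(c)-\delta L(c)=Q(\bar f)-\int\Psi\,d\nu_f,\qquad \Psi=2\alpha-\lambda\alpha^2+\frac{4M}{\delta^2}(\delta-\lambda)_+^2 .$$
We have $\Psi\ge1/\lambda$ for $\lambda\ge\delta/2$, and $\Psi\ge M$ for $\lambda\le\delta/2$. So $\Psi\ge\max(0,P-\sigma)$ on $[-1,1]$. Also,
$$Q(h)=-\frac{16}{\sigma^2}\sum_j(-\lambda_j)_+^2\le0 .$$

We claim that
$$Q(u)+Q(c)+Q(h)-\delta L(c)\le Q(\mathrm{id})+4\sigma. \tag{9}$$
If some $\lambda_j<-\sigma/2$, the left side is at most $2-4<-1\le Q(\mathrm{id})$. Otherwise, (5)–(8) bound it by
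$$Q(\bar f)-\int P\,d\nu_f+2\sigma\ \le\ Q(\bar\iota)-\int P\,d\nu_\iota+3\sigma\ \le\ E_\iota(\sigma)+3\sigma .$$
In this case $E_\iota(\sigma)$ is a minimum over extensions of $\iota$, so it is at most $Q(\mathrm{id})+\sigma$. This proves (9).

**Step 5: A fixed point.** Define
$$\Gamma_e^\pm(\omega)=\pm\big(q_e(u)+q_e(c)+q_e(h)-1\big)-\delta q_e(c).$$
Then (9) says $\langle\omega,\Gamma(\omega)\rangle\le4\sigma$, and (1) says that every entry of $\Gamma$ is at most $\eta$.

The map $\Gamma$ is continuous on strictly positive weights. Indeed, let $\mathbf L,\mathbf Q$ be the matrices of the two forms on $V$. For any continuous $\varphi$, the matrix
$$\sum_j\varphi(\lambda_j)v_jv_j^{\mathsf T}=\mathbf L^{-1/2}\varphi\big(\mathbf L^{-1/2}\mathbf Q\mathbf L^{-1/2}\big)\mathbf L^{-1/2}$$
is independent of the eigenbasis and continuous in $\omega$. The extension $\bar f$ is also continuous in $\omega$. Hence so are $u$, $c$ and the Gram matrix of $h$.

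For $\chi$ in the probability simplex, let $\omega(\chi)=(1-\sigma)\chi+\sigma\cdot\mathrm{uniform}$. Map $\chi$ to the Euclidean projection of $\chi+\Gamma(\omega(\chi))$ onto the simplex. By Brouwer's theorem, this map has a fixed point $\chi$. The optimality condition for the projection gives $\langle\chi,\Gamma\rangle=\mu$, where $\mu$ is the largest entry of $\Gamma=\Gamma(\omega(\chi))$.

For every $e$, we have $\mu\ge\Gamma_e^+\ge(1-\delta)q_e(c)-1$. Therefore
$$\tfrac12(\Gamma_e^++\Gamma_e^-)=-\delta q_e(c)\ge-(\mu+1).$$
It follows that $(1-\sigma)\mu-\sigma(\mu+1)\le4\sigma$. So $\mu\le5\sigma/(1-2\sigma)\le\eta$, which proves (1) on $Z$.

**Step 6: The whole space.** Inequality (1) implies
$$\|\Delta u\|^2+\|\Delta c\|^2+\|\Delta h\|^2\le\frac{1+\eta}{1-\delta}\|\Delta z\|^2\le2\|\Delta z\|^2. \tag{10}$$
Take increasing finite sets $Z$ whose union is dense in $H_0$. Since $F$ is finite-dimensional, (10) gives a diagonal subsequence along which $u(z)$, $c(z)$ and $\langle h(z),h(z')\rangle$ converge for all $z,z'$ in the union. The limiting kernel is positive semidefinite on a countable set, so it is the Gram matrix of vectors in $H$. The limits satisfy (1) and the conditions on $X$. They extend to $H_0$ by continuity. ∎

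### B.2 Proof of Lemma 2

We use Lemma 1 with $\eta/3$ in place of $\eta$, and let $\zeta$ be its tolerance. By (A1), there is a linear map $f$ into $\mathbb R^{k_0}$, with $k_0=O(\zeta^{-2}\log n)$, that preserves squared distances on $X$ within $1\pm\zeta/2$. Both $f|_X$ and its inverse $f(X)\to\operatorname{span}X$ satisfy the hypothesis of Lemma 1.

Let $(u,c_1,h)$ be the extension of $f|_X$ to $H$. Let $(u',c_2,h')$ be the extension of the inverse to $\mathbb R^{k_0}$. Define
$$g=u'\circ u,\qquad c=(c_1,\ c_2\circ u,\ h'\circ u).$$
Part 1 is immediate. Adding the two instances of (1) bounds the error by
$$\delta\|\Delta c_1\|^2+\delta\|\Delta(c_2\circ u)\|^2+\tfrac\eta3\big(\|\Delta z\|^2+\|\Delta u\|^2\big).$$
By (10), this is at most $\delta\|\Delta c\|^2+\eta\|\Delta z\|^2$, proving part 2.

For part 3, take $k=2k_0$, $\mathrm{enc}=(u,c_1)$, and
$$\mathrm{dec}(b,b')=\big(u'(b),\,(b',c_2(b),h'(b))\big).$$
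Both maps are 2-Lipschitz by (10), and $\mathrm{enc}(0)=(f(0),0)=0$. ∎

### B.3 Proof of Proposition 1

Every split sends $0$ to $(0,0,0)$, so $W_I(0)=0$ for all $I$.

**Part 1.** Each split satisfies
$$\begin{aligned}\|\Delta g\|^2+\|\Delta h\|^2+(1-\delta)\|\Delta c\|^2&\le(1+\eta)\|\Delta z\|^2,\\ \|\Delta g\|^2+\|\Delta h\|^2+(1+\delta)\|\Delta c\|^2&\ge(1-\eta)\|\Delta z\|^2.\end{aligned} \tag{11}$$
We show by induction that, for $|I|=2^j$,
$$\frac{(1-\eta)^j}{1+\delta}\|\Delta z\|^2\le\|\Delta W_I\|^2\le\frac{(1+\eta)^j}{1-\delta}\|\Delta z\|^2. \tag{12}$$
This holds for $j=0$. For $j\ge1$, orthogonality in (2) and the induction hypothesis give
$$(1-\delta)\|\Delta W_I\|^2\le(1+\eta)^{j-1}\big(\|\Delta g_I\|^2+\|\Delta h_I\|^2+(1-\delta)\|\Delta c_I\|^2\big).$$
The first line of (11) completes the upper bound. The lower bound follows in the same way from the second line. Since $d\eta=\delta$, (12) implies part 1. It also shows that every $W_I$ is 2-Lipschitz.

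**Part 2.** By induction down the tree, $x_t^I$ is determined at time $t$, and the split at $I$ is determined at time $\max I_0$. So the entire map $W_I$ is determined at time $\max I$.

We now show, by induction on $|I|$, that $W_I(x_t^I)$ is determined at time $t$ and vanishes after block $t$. Singletons are immediate. If $t\in I_0$, Lemma 2(1) gives
$$W_I(x_t^I)=\big(W_{I_0}(x_t^{I_0}),\,0\big),$$
whatever points arrive later. If $t\in I_1$, the first component of (2) is already determined, and the second is $W_{I_1}(x_t^{I_1})$. The induction hypothesis applies in both cases.

**Part 3.** Follow $z$ down the tree by setting $z^{[N]}=z$, $z^{I_0}=g_I(z^I)$ and $z^{I_1}=h_I(z^I)$. Applying (11) with $z'=0$ gives $\|z^I\|\le(1+\eta)^{d/2}\|z\|\le2\|z\|$.

Since $\max J<N$, the largest dyadic interval ending at $\max J$ is the earlier half $I_0$ of some $I$. No proper ancestor of $I$ places its correction in a block of $I_0$. Hence
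$$W(z)_{I_0}=W_{I_0}\big(g_I(z^I)\big)+\big[c_I(z^I)\big].$$
By Lemma 2(3), we can write $W(z)_J=\Lambda_J(\mathrm{enc}_I(z^I))$, where $\Lambda_J$ is 4-Lipschitz and is determined at time $\max J$.

If $\|z\|\le\Phi$, the argument of $\Lambda_J$ lies in the ball of radius $4\Phi$ in $\mathbb R^k$. This ball has a $(\rho/4)$-net with at most $(1+32\Phi/\rho)^k$ points. Let $\mathcal C_J$ be the image of that net under $\Lambda_J$. ∎

### B.4 Proof of Proposition 2

**Part 1.** For each index $i$, the vector $p^i=(p_J)_{J\ni i}$ has norm one. Expanding the squared distance gives
$$\|S(w)-S(w')\|^2-\|w-w'\|^2=\sum_i\langle w_i,w_i'\rangle\,\|p^i(w)-p^i(w')\|^2. \tag{13}$$
The amplitudes depend only on the block norms $r_i=\|w_i\|$ and $r_i'=\|w_i'\|$. The absolute value of (13) is therefore at most its value for the nonnegative scalar vectors $r,r'$. Also $\|r-r'\|\le\|w-w'\|$. It thus suffices to show that $S$ is $\sqrt{1+340\delta}$-Lipschitz on $[0,\infty)^N$.

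The map $S$ is continuous there, because $p^i$ is bounded and is continuous wherever $r_i>0$. It is locally Lipschitz on the open orthant. So it is enough to bound its derivative at almost every point of each segment in the open orthant.

Let $\dot r$ be the velocity along such a segment, and put $s_J=\prod_{I\supsetneq J}\cos\theta_I$. The angles $\theta_J$ with $J\ni i$ are spherical coordinates for $p^i$. Hence $\langle p^i,\dot p^i\rangle=0$ and $\|\dot p^i\|^2=\sum_{J\ni i}s_J^2\dot\theta_J^2$. This gives
$$\|\dot S\|^2=\|\dot r\|^2+\sum_Js_J^2\|r_J\|^2\dot\theta_J^2 .$$

Only non-singleton intervals with $a<\|r_J\|/\|r_{>J}\|<1$ contribute. For $a<x<1$,
$$|x\theta'(x)|=\sqrt\delta\big(\theta(x)+d^{-1/2}\big)\le\sqrt\delta\big(\tfrac\pi2\sin\theta(x)+d^{-1/2}\big).$$
For a contributing interval, the chain rule therefore gives
$$s_J^2\|r_J\|^2\dot\theta_J^2\le10\delta\Big(p_J^2+\frac1d\Big)\Big(\|\dot r_J\|^2+\|r_J\|^2B_J^2\Big),\qquad B_J=\frac{\sum_{j>\max J}r_j|\dot r_j|}{\sum_{j>\max J}r_j^2}.$$

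Put $A_i=\sum_{j\ge i}r_j|\dot r_j|\big/\sum_{j\ge i}r_j^2$. Since $\|r_J\|<\|r_{>J}\|$, we have $B_J\le2A_i$ for every $i\in J$. For fixed $i$, the sum of $p_J^2+1/d$ over non-singletons $J\ni i$ is at most $2$. Therefore
$$\|\dot S\|^2-\|\dot r\|^2\le20\delta\Big(\|\dot r\|^2+4\sum_ir_i^2A_i^2\Big).$$
Apply (A4) in reverse order, with $\lambda_i=r_i^2$ and $b_i=|\dot r_i|/r_i$. It gives $\sum_ir_i^2A_i^2\le4\|\dot r\|^2$. The right side is thus at most $340\delta\|\dot r\|^2$, as required.

**Part 2.** Suppose $\max J>t$ and $w_J\ne0$. Then $J$ is not a singleton and $w_{>J}=0$. Hence $\theta_J=0$ and $p_J=0$.

**Part 3.** The root is never active. The parent $I$ of an active interval has $\cos\theta_I\ne0$, so $\|w_I\|>a\|w_{>I}\|$.

List the intervals of one fixed length that satisfy this inequality, from left to right. The quantity $\|w_I\|^2+\|w_{>I}\|^2$ lies in $[\rho^2,4\Phi^2]$ for each of them. It falls by a factor of at least $1+a^2\ge2^{a^2}$ from one to the next. So the list has at most $1+2a^{-2}\log(2\Phi/\rho)$ members. There are $d$ possible lengths, and each parent has two children. ∎

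### B.5 Proof of Theorem 1

**The rule is online.** By Proposition 1(2), $w=W(x_t)$ is available at time $t$ and vanishes after block $t$. By Proposition 2(2), every interval active for $\tilde w$ ends by time $t\le n<N$. Its codebook and projection have therefore been fixed. Equal inputs receive equal outputs, since they have the same image under $W$.

**Distances are preserved.** We have $\|x_t\|\le\Phi$, and so $\|\tilde w\|\le\|w\|\le2\Phi$. Thresholding gives $\|w-\tilde w\|\le\rho\sqrt N\le\delta$. By Proposition 1(3), the codeword chosen for an active $J$ is within $\rho+\rho\sqrt N\le2\rho\sqrt N$ of $\tilde w_J$. There are fewer than $2N$ intervals, so
$$\|v-S(\tilde w)\|\le2\rho\sqrt N\sqrt{2N}\le3\delta .$$

Now let $R=\|x_t-x_{t'}\|\ge1$, and use primes for the quantities computed from $x_{t'}$. Propositions 1(1) and 2(1) give, in turn,
$$\|\tilde w-\tilde w'\|=(1\pm5\delta)R,\qquad \|S(\tilde w)-S(\tilde w')\|=(1\pm347\delta)R,\qquad \|v-v'\|=(1\pm353\delta)R .$$

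Each $v_J-v_J'$ lies in the span of two vectors of $\mathcal C_J$. By Proposition 2(3), at most $2K$ of these differences are nonzero. Applying (3) in each coordinate of $\mathbb R^{m_2}$, and summing over the nonzero differences, gives
$$\|y_t-y_{t'}\|^2=(1\pm\delta)\sum_J\|\Pi_J(v_J-v_J')\|^2=(1\pm\delta)^2\|v-v'\|^2 .$$
Hence $\|y_t-y_{t'}\|=(1\pm355\delta)R$, and $355\delta<\varepsilon$.

**The dimension is as claimed.** We have $d=O(\log n)$ and $a^{-2}\le(9d)^{1/\sqrt\delta}$. Lemma 2 gives $k\le(d/\delta)^{C_2/\sqrt\delta}\log n$. Consequently,
$$m=m_1m_2=O\big(\delta^{-4}d^2a^{-2}k\log^2(\Phi N/\delta)\big)\le\Big(\frac{\log n}\varepsilon\Big)^{C/\sqrt\varepsilon}\log^2\Phi$$
for an absolute constant $C$. ∎
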